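# On the Spectral Capacity of Quantized Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding a matrix to a few bits flattens the tail of a power-law spectrum $\sigma_k\asymp k^{-\alpha/2}$, and non-uniform codebooks have been proposed as a remedy. We determine how much of such a spectrum any codebook can retain. For $\alpha>1$, the largest number of leading singular values that can follow this law in an $m\times n$ matrix with $q+1$ distinct real entries is, up to a constant factor,
$$\min\{m,\;n,\;(mn)^{1-(1-1/\alpha)^q}\}.$$
Hence large $b$-bit square matrices can carry the whole spectrum exactly when $\alpha\le 1/(1-2^{-1/(2^b-1)})$. For a codebook that does not change with the dimension, every $\alpha>2$ is impossible. We also show that every square power-law matrix with entries of bounded kurtosis has a constant-bit approximation that preserves all its singular values within a factor $1\pm\varepsilon$.

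## 1 Introduction

Low-precision training stores the matrices of a language model with as few as four bits per entry. Their singular values are commonly modeled by a power law $\sigma_k\propto k^{-\alpha/2}$ with $\alpha>1$. Huang et al. [1] relate this law to Zipfian token statistics and argue that uniform quantization replaces its tail by a noise floor. They suggest that the loss is unavoidable under uniform quantization, and they propose non-uniform schemes as a way to keep the tail.

Their estimates, like the lower bounds for stochastic rounding in [2, 3], treat the rounding errors as independent. If a grid with $2L+1$ levels covers the entries of an $n\times n$ matrix, its step is at least $\sigma_1/(Ln)$. Independent errors of that size produce a floor of order $\sigma_1/(L\sqrt n)$, and only about $(L^2n)^{1/\alpha}$ singular values lie above it. This leaves open what a quantizer can achieve if it chooses its codebook freely and coordinates its errors.

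We show that the real limit is arithmetic, and we determine it up to constants. Our results cover sums of $q$ integer matrices with entries in $[-L,L]$, each multiplied by an arbitrary real scale. A uniform grid has $q=1$, and an arbitrary codebook with $q+1$ values has $L=1$.

**Contribution 1:** We prove that an $m\times n$ matrix of this kind can follow the power law down to index $r$ only if
$$r\lesssim (L^2mn)^{1-(1-1/\alpha)^q}.\tag{1}$$
The bound holds however the matrix was produced. For $q=1$ it is a short determinant calculation. For $q\ge2$ the scales can nearly cancel, so nonzero determinants can be arbitrarily small. We control these cancellations by lattice reduction. We also prove that no fixed finite codebook supports a full power law with $\alpha>2$ in large square matrices.

**Contribution 2:** We construct matrices that attain (1) whenever the dimensions allow it. For square matrices we turn the construction into a quantizer for every power-law input of bounded kurtosis. On a uniform grid of constant size it preserves a number of singular values of order $\min\{n,n^{2/\alpha}\}$, compared with $n^{1/\alpha}$ above the noise floor. With a non-uniform codebook of constant size it preserves all of them.

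Section 2 fixes definitions and tools. Section 3 gives the obstructions, and Section 4 the matching constructions. Section 5 evaluates the thresholds, and Section 6 lists open questions. Related work and all proofs are in the appendices.

## 2 Preliminaries and Theoretical Foundations

This section defines the spectra and formats that we study. Standard matrix notation is collected in Appendix B.

### 2.1 Asymptotic Notations

Throughout, $m\ge n$, the numbers $q$ and $L$ are positive integers, and $\alpha>1$. We put
$$\beta=\alpha/2,\qquad \theta=1-1/\alpha,\qquad N=L^2mn.$$
We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Unless stated otherwise, $C$ depends only on $\alpha$, $q$ and the constant $K$ below. The Euclidean norm is $|x|$. Singular values beyond the rank are zero.

### 2.2 Structure of Low-Bit Representations

**Definition 2.1 (Power Law).** A matrix $B$ has an *$(\alpha,K)$-power law to depth $r$* if, for some $\mu>0$,
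$$\mu k^{-\beta}\le\sigma_k(B)\le K\mu k^{-\beta}\qquad(1\le k\le r).$$

**Definition 2.2 (Format).** The class $\mathcal F(q,L)$ consists of the $m\times n$ matrices
$$B=a_0J+a_1Z_1+\dots+a_qZ_q,$$
where $J$ is the all-ones matrix, the $a_i$ are real, and the $Z_i$ have integer entries in $[-L,L]$.

A matrix with at most $q+1$ distinct entries lies in $\mathcal F(q,1)$: take the $Z_i$ to be the indicators of $q$ of its values. The scales may depend on the matrix in any way. Unrestricted real block scales are not covered, since they represent every diagonal matrix exactly.

### 2.3 Tools for Spectral and Lattice Analysis

**Theorem 2.3 (Weyl; see [4]).** For matrices of compatible sizes,
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_i(UXV)\le\|U\|_2\,\sigma_i(X)\,\|V\|_2 .$$

We also use the elementary bound $\sigma_i(X)\le\|X\|_F/\sqrt i$.

**Theorem 2.4 ([5, 6]).** For every norm $\|\cdot\|$ on $\mathbb R^q$ there is an inner-product norm $\|\cdot\|_E$ with $\|x\|_E\le\|x\|\le\sqrt q\,\|x\|_E$. For every inner-product norm, $\mathbb Z^q$ has a basis whose product of lengths is at most $2^{q(q-1)/4}$ times its covolume.

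**Theorem 2.5 ([7]).** For $0<p\le1$, the quantity $\|X\|_{S_p}^p=\sum_i\sigma_i(X)^p$ is subadditive in $X$.

## 3 Arithmetic Nature of Spectral Truncation

The argument has three steps. We first note that integer matrices with small singular values have low rank. We then deduce that a power law forces approximate integer relations among the scales. Finally, we bound how much decay each independent relation permits. The proofs are in Appendix C.

### 3.1 Integer Relations among the Scales

Let $P=I-\frac1m\mathbf 1\mathbf 1^T$. Multiplication by $P$ removes the offset $a_0J$.

**Lemma 3.1.** Let $Z$ be an integer matrix with $m$ rows. If $\operatorname{rank}Z\ge R$, then $\prod_{i\le R}\sigma_i(Z)\ge1$. If $\operatorname{rank}PZ\ge R$, then $\prod_{i\le R}\sigma_i(PZ)\ge2^{-R}$.

Fix $Z_1,\dots,Z_q$ as in Definition 2.2, and put $M(x)=P\sum_ix_iZ_i$ for $x\in\mathbb R^q$. Suppose that $a\in\mathbb R^q$ satisfies
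$$k^{-\beta}\le\sigma_k(M(a))\le Kk^{-\beta}\qquad(1\le k\le r).\tag{2}$$
Set
$$\Omega_k=\sqrt{qN/k},\qquad \Lambda=q^2+q+1,\qquad C_0=2e^\beta\sqrt q\,2^{q(q-1)/4}.$$
The approximate relations at index $k$, and their span, are
$$\mathcal U_k=\{u\in\mathbb Z^q:\ |u|\le C_0\Omega_k,\ \ |\langle u,a\rangle|\le C_0Kk^{-\beta}\},\qquad W_k=\operatorname{span}\mathcal U_k .$$

**Lemma 3.2.** Under (2), every $1\le k\le r/\Lambda$ satisfies
$$(\Lambda k)^{-\beta}\le\Omega_k\,|\operatorname{proj}_{W_k}a|.$$

The reason is that the component of $a$ orthogonal to $W_k$ contributes only a matrix of rank $O(k)$. The spaces $W_k$ are nested, so they change at most $q$ times along the spectrum.

### 3.2 Depth Bounds

**Theorem 3.3.** If $B\in\mathcal F(q,L)$ has an $(\alpha,K)$-power law to depth $r$, then
$$r\le C(\alpha,K,q)\,N^{1-\theta^q}.$$

Each additional scale multiplies the deficit $\theta^q$ in the exponent by $\theta$. To reach full depth in a square matrix when $\alpha>2$, the scales must also vary with the dimension.

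**Theorem 3.4.** Let $\mathcal C\subset\mathbb R$ be finite, $\alpha>2$ and $K\ge1$. There are $c,C>0$, depending only on $\mathcal C,\alpha,K$, with the following property. If $B\in\mathcal C^{n\times n}$ satisfies $\sigma_k(B)\le K\sigma_1(B)k^{-\beta}$ for all $k$, then
$$\operatorname{rank}B\le Cn^{1-c}.$$

This includes block formats whose block scales come from a fixed finite set, up to one global factor.

## 4 Quantization Can Preserve the Power Law

We now show that Theorem 3.3 is attained. The proofs are in Appendix D.

### 4.1 Allocating Scales to the Spectrum

Let $H_h$ be the Sylvester–Hadamard matrix of order $h$. The block $z\,I_{k/h}\otimes H_h\otimes J_{s\times t}$ has $k$ nonzero singular values, all equal to $z\sqrt{hst}$. We use one such block for each power of two $k$. The following lemma controls the rows and columns they need.

**Lemma 4.1.** Let $1\le\kappa\le N^{1-\theta^q}$ and $0<\eta\le1$. There are scales $\kappa^{-\beta}=a_1\le\dots\le a_q$ and, for each power of two $k\le\kappa$, positive integers $j_k\le q$, $z_k\le L$, $h_k\mid k$ and $s_k\ge t_k$ such that
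$$\rho_k:=a_{j_k}z_k\sqrt{h_ks_kt_k}\in[c\eta k^{-\beta},\,k^{-\beta}],$$
$$\sum_kk(t_k-1)\le\eta n,\qquad \sum_kk(s_k-t_k)\le\eta(m-n).$$
Here $c=c(\alpha,q)>0$. If $\kappa=N^{1-\theta^q}$, then $a_q=N^{-1/2}$.

### 4.2 Matrices of Optimal Depth

**Theorem 4.2.** For every integer $1\le r\le\min\{n,N^{1-\theta^q}\}$ there is $B\in\mathcal F(q,L)$ with
$$\sigma_k(B)\asymp\begin{cases}k^{-\alpha/2},&1\le k\le r,\\ r^{-\alpha/2},&r<k\le n.\end{cases}$$
The constants depend only on $\alpha$ and $q$. If $L=1$, then $B$ has at most $q+1$ distinct entries, and at most $q$ distinct nonzero ones.

Up to constants, this is the profile of [1, Assumption 4.1], including its flat tail. Together with Theorem 3.3, it shows that the optimal depth is $\asymp\min\{n,N^{1-\theta^q}\}$ for every fixed $K\ge K_0(\alpha,q)$.

### 4.3 Quantizing a Given Matrix

**Theorem 4.3.** Given $\alpha,q,K$ and $\varepsilon\in(0,1)$, there are $L$, $n_0$ and $\delta>0$ with the following property. Let $A$ be an $n\times n$ matrix, $n\ge n_0$, that has an $(\alpha,K)$-power law to depth $n$ and satisfies
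$$n^2\sum_{i,j}A_{ij}^4\le K\|A\|_2^4.\tag{3}$$
Put $r=\min\{n,n^{2(1-\theta^q)}\}$.

1. Some $B\in\mathcal F(q,L)$ satisfies
$$\|A-B\|_F\le\varepsilon\|A\|_F,\qquad|\sigma_k(B)-\sigma_k(A)|\le\varepsilon\sigma_k(A)\quad(1\le k\le\delta r).$$
2. If $r=n$, some $B\in\mathcal F(q+1,L)$ satisfies these bounds for all $1\le k\le n$.

Since $\|A\|_F\asymp\|A\|_2$, condition (3) says that the entries have bounded kurtosis about zero. By Theorem 3.3, the depth in part 1 has the optimal order for every such input.

For every $\alpha>1$, some $q$ gives $r=n$. The matrix in part 2 then has at most $(2L+1)^{q+1}$ distinct entries. So a number of bits independent of $n$ preserves the entire spectrum, and hence the stable rank, to any fixed relative accuracy.

This quantizer is not an entrywise rounding, and it does not preserve the singular vectors of the tail. It therefore does not conflict with results on independent rounding.

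## 5 Thresholds for Low-Bit Formats

Say that a family of square matrices *realizes* $\alpha$ if, for some $K$ and all large $n$, it contains an $n\times n$ matrix with an $(\alpha,K)$-power law to depth $n$.

**Corollary 5.1.**

1. Matrices with at most $q+1$ distinct entries realize $\alpha$ if and only if $\alpha\le(1-2^{-1/q})^{-1}$.
2. Matrices over a fixed finite set $\mathcal C\supsetneq\{0\}$ realize $\alpha$ if and only if $\alpha\le2$.
3. The classes $\mathcal F(1,L_n)$ realize $\alpha$ if and only if $\liminf_n L_n/n^{\alpha/2-1}>0$.

| Codebook | Largest realizable $\alpha$ |
|---|---|
| Any fixed codebook as in part 2 | $2$ |
| 2 free values (1 bit) | $2$ |
| 3 free values | $2+\sqrt2$ |
| 4 free values (2 bits) | $4.847\ldots$ |
| 8 free values (3 bits) | $10.607\ldots$ |
| 16 free values (4 bits) | $22.144\ldots$ |

*Table 1: Thresholds from Corollary 5.1. Free values may depend on $n$.*

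On a uniform grid, the full power law costs $\max\{0,\frac\alpha2-1\}\log_2n+O(1)$ bits per entry. Pushing the independent noise floor below $\sigma_n$ costs at least $\frac{\alpha-1}2\log_2n-O(1)$ bits. These statements are asymptotic, and we have not optimized the constants.

## 6 Conclusion and Future Work

The depth of a quantized power law is governed by the number of independent scales in the format. With $q$ scales it is of order $\min\{n,(L^2mn)^{1-(1-1/\alpha)^q}\}$, and no choice of scales or rounding rule improves this.

Two questions remain. We do not know the optimal partial depth for a fixed codebook with irrational ratios. We also do not know whether one scale suffices in part 2 of Theorem 4.3 when $\alpha<2$.

## Appendix A: More Related Works

### A.1 Spectral Effects of Rounding

Boutsikas, Drineas and Ipsen [8] showed that lowering precision can raise small singular values. Dexter et al. [2] bounded the least singular value of a very tall, stochastically rounded matrix from below. Ma, Yu and Drineas [3] extended this to constant aspect ratios and to clusters of small singular values. These works and [1] analyze a given perturbation. The bounds in [9, 10] concern the best achievable approximation error. We know of no earlier result that determines the optimal spectral depth over all codebooks.

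### A.2 Matrices with Few Distinct Entries

The principle that low rank forces integer relations among the entries appears in the Larman–Rogers–Seidel theorem [11] and is developed by Bukh [12]. These are the closest precedents for Lemma 3.2, which treats approximate rank and approximate relations at every index.

Several other ingredients are borrowed. Bounding spectral sums through a determinant is standard in the study of graph energy [13]. Simultaneously reduced dual bases go back to Mahler, and lattice reduction is used to find integer relations in [6]. Entrywise polynomials are a standard tool for rank bounds [14]. The Hölder estimate in the proof of Theorem 3.4 is of the kind used for Schur multipliers of $S_p$ [15].

## Appendix B: Supplementary Definitions

We write $\otimes$ for the Kronecker product, $\oplus$ for the block-diagonal sum, and $J_{s\times t}$ for the all-ones matrix of that size. The stable rank is $\|X\|_F^2/\|X\|_2^2$.

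The dual of a norm is $\|u\|_*=\max_{\|x\|\le1}\langle u,x\rangle$. The dual basis of a basis $(c_i)$ of $\mathbb Z^q$ is defined by $\langle u_i,c_j\rangle=\delta_{ij}$. It consists of integer vectors.

For a power of two $h$, the matrix $H_h$ is the Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ of order $h$. It is symmetric and satisfies $H_h^2=hI$, $H_he_1=\mathbf 1$ and $H_h\mathbf 1=he_1$.

## Appendix C: Math Proof of the Arithmetic Nature of Spectral Truncation

**Proof of Lemma 3.1.** A nonsingular $R\times R$ submatrix of $Z$ has determinant at least $1$ in absolute value. Its singular values are at most the corresponding ones of $Z$. This proves the first claim.

For the second, $\operatorname{rank}[\mathbf 1,Z]=1+\operatorname{rank}PZ\ge R+1$. Choose a nonsingular submatrix $[\mathbf 1,Z']$ of order $R+1$. Subtracting multiples of the first column turns $Z'$ into a submatrix $Y'$ of $PZ$. Hence
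$$1\le|\det[\mathbf 1,Y']|\le\sqrt{R+1}\prod_{i\le R}\sigma_i(Y')\le2^R\prod_{i\le R}\sigma_i(PZ).\qquad\square$$

**Proof of Lemma 3.2.** Since $\|M(x)\|_F\le\sqrt{qN}\,|x|$, we have
$$\sigma_j(M(x))\le\Omega_j|x|.\tag{4}$$

*Step 1: a norm on the scales.* Fix $k$ and a small $\zeta>0$, and put
$$g(x)=\max\Big\{\zeta|x|,\ \max_{j\le k}\,(j/k)^\beta\sigma_j(M(x))\Big\}.$$
The set $\{g\le1\}$ is a compact symmetric neighborhood of $0$. Let $\|\cdot\|$ be the norm whose unit ball is its convex hull, so that $\|x\|\le g(x)$. For small enough $\zeta$, inequalities (2) and (4) together with $\beta>1/2$ give
$$\|x\|\le\Omega_k|x|,\qquad\|a\|\le Kk^{-\beta}.\tag{5}$$

Put $Q=q+1$. By Carathéodory's theorem, every $x$ is a sum $x_1+\dots+x_Q$ with $\sum_lg(x_l)\le\|x\|$. Theorem 2.3 then gives
$$\sigma_{Q(j-1)+1}(M(x))\le\sum_l\sigma_j(M(x_l))\le(k/j)^\beta\|x\|\qquad(j\le k).$$
Since $k^k/k!\le e^k$, it follows that
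$$\prod_{i\le Qk}\sigma_i(M(x))\le(e^\beta\|x\|)^{Qk}.$$
By Lemma 3.1,
$$c\in\mathbb Z^q,\ \ \|c\|<\tfrac12e^{-\beta}\quad\Longrightarrow\quad\operatorname{rank}M(c)<Qk.\tag{6}$$

*Step 2: a reduced basis.* Take $\|\cdot\|_E$ and a basis $c_1,\dots,c_q$ from Theorem 2.4, and let $u_1,\dots,u_q$ be the dual basis. The dual $E$-norm of $u_i$ equals the $E$-volume spanned by the $c_j$ with $j\ne i$, divided by the covolume. That volume is at most $\prod_{j\ne i}\|c_j\|_E$. Therefore
$$\|c_i\|\,\|u_i\|_*\le\sqrt q\,2^{q(q-1)/4}.$$

Call $i$ *long* if $\|c_i\|\ge\frac12e^{-\beta}$, and *short* otherwise. A long index has $\|u_i\|_*\le C_0$. By (5),
$$|u_i|^2\le C_0\|u_i\|\le C_0\Omega_k|u_i|,\qquad|\langle u_i,a\rangle|\le C_0Kk^{-\beta}.$$
Thus $u_i\in\mathcal U_k$ for every long $i$.

*Step 3: removing the low-rank part.* Let $a'=\operatorname{proj}_{W_k}a$. In the expansion $a-a'=\sum_i\langle u_i,a-a'\rangle c_i$, the long terms vanish. By (6), $\operatorname{rank}M(a-a')\le qQk$. Since $\Lambda=qQ+1$, Theorem 2.3 with (2) and (4) gives
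$$(\Lambda k)^{-\beta}\le\sigma_{\Lambda k}(M(a))\le\sigma_k(M(a'))\le\Omega_k|a'|.\qquad\square$$

**Proof of Theorem 3.3.** We have $PB=M(a)$ for $a=(a_1,\dots,a_q)$. Also $\sigma_{k+1}(B)\le\sigma_k(PB)\le\sigma_k(B)$, because $B-PB$ has rank at most one. After rescaling $a$ and replacing $(r,K)$ by $(r-1,2^\beta K)$, we may assume (2). We may also assume $r_0:=\lfloor r/\Lambda\rfloor\ge1$. Note that $\Omega_k\ge1$ for $k\le r_0$.

*Step 1: a flag of relations.* The sets $\mathcal U_k$ shrink as $k$ grows, and $W_{r_0}\ne0$ by Lemma 3.2. Let $d=\dim W_1\le q$, and define
$$k_j=\max\{k\le r_0:\dim W_k\ge j\}\quad(1\le j\le d),\qquad k_{d+1}=1.$$
Then $r_0=k_1\ge\dots\ge k_{d+1}$. Choose $v_j\in\mathcal U_{k_j}$ successively so that $v_1,\dots,v_d$ are independent.

Let $E_j=\operatorname{span}(v_1,\dots,v_j)$ and $p_j=|\operatorname{proj}_{E_j}a|$. Let $D_j$ be the Euclidean volume spanned by $v_1,\dots,v_j$. Its square is a positive integer, so $D_j\ge1$.

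We claim that, for $1\le j\le d$,
$$k_{j+1}<r_0\quad\Longrightarrow\quad k_{j+1}^{-\beta}\lesssim\Omega_{k_{j+1}}\,p_j.\tag{7}$$
For $j=d$, this is Lemma 3.2 with $k=1$, since $W_1=E_d$. For $j<d$, take $k=k_{j+1}+1\le r_0$ and $i=\dim W_k\le j$. Then $k_i\ge k$, so $v_1,\dots,v_i\in\mathcal U_k$ and $W_k=E_i\subseteq E_j$. Lemma 3.2 again gives (7).

*Step 2: the effect of one more relation.* We show by induction that
$$D_jp_j\lesssim r_0^{-\beta}\prod_{i=2}^j\Omega_{k_i}\qquad(1\le j\le d).\tag{8}$$
For $j=1$, we have $D_1p_1=|\langle v_1,a\rangle|\lesssim r_0^{-\beta}$.

For $j\ge2$, let $w$ be the component of $v_j$ orthogonal to $E_{j-1}$. Then
$$D_j=D_{j-1}|w|,\qquad p_j\le p_{j-1}+\frac{|\langle w,a\rangle|}{|w|},\qquad|\langle w,a\rangle|\le|\langle v_j,a\rangle|+|v_j|\,p_{j-1}.$$
Since $|w|\le|v_j|$ and $v_j\in\mathcal U_{k_j}$, these give
$$D_jp_j\lesssim\Omega_{k_j}D_{j-1}p_{j-1}+D_{j-1}k_j^{-\beta}.$$
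The first term satisfies the required bound by induction. If $k_j<r_0$, the second term is at most a constant times the first, by (7). If $k_j=r_0$, then $k_1=\dots=k_j=r_0$, and $D_{j-1}\le\prod_{i<j}|v_i|\lesssim\Omega_{r_0}^{j-1}$. In both cases (8) follows.

*Step 3: solving the recursion.* From (7), (8) and $D_j\ge1$,
$$k_{j+1}^{-\beta}\lesssim r_0^{-\beta}\prod_{i=2}^{j+1}\Omega_{k_i}\qquad(1\le j\le d).$$
This also holds, trivially, when $k_{j+1}=r_0$. Put $y_i=\log(N/k_i)\ge0$. Squaring and taking logarithms gives
$$(\alpha-1)y_{j+1}\le\alpha y_1+\sum_{i=2}^jy_i+O(1).$$
The identity $(\alpha-1)\theta^{-j}=\alpha+\sum_{i=1}^{j-1}\theta^{-i}$ and induction yield $y_{j+1}\le\theta^{-j}y_1+O(1)$. Taking $j=d\le q$, we obtain
$$\log N\le\theta^{-q}\log(N/r_0)+O(1).$$
Hence $r_0\lesssim N^{1-\theta^q}$. $\square$

**Proof of Theorem 3.4.** Constants here depend on $\mathcal C,\alpha,K$. Fix $p\in(1/\beta,1)$. Write the singular value decomposition as $B=\sum_k\lambda_kx_ky_k^T$, with $|x_k|^2=|y_k|^2=n$ and $\lambda_k=\sigma_k(B)/n$. The entries are bounded, so $\lambda_k\lesssim k^{-\beta}$. Hence $\sum_k\lambda_k^p\le S$ for a constant $S\ge1$.

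Let $T\ge1$. Delete every row $i$ with $\sum_k\lambda_k^px_k(i)^2>TS$, and treat the columns in the same way using the $y_k$. By Markov's inequality, at most $n/T$ of each are deleted. Call the remaining matrix $B'$.

For $\mathbf k=(k_1,\dots,k_d)$, let $\lambda_{\mathbf k}=\prod_l\lambda_{k_l}$. Let $x_{\mathbf k}$ and $y_{\mathbf k}$ be the corresponding entrywise products, restricted to the remaining indices. The $d$-th entrywise power of $B'$ is $B'^{\circ d}=\sum_{\mathbf k}\lambda_{\mathbf k}x_{\mathbf k}y_{\mathbf k}^T$. Moreover,
$$\sum_{\mathbf k}\lambda_{\mathbf k}^p|x_{\mathbf k}|^2=\sum_{i\text{ kept}}\Big(\sum_k\lambda_k^px_k(i)^2\Big)^d\le n(TS)^d,$$
and the same bound holds for the $y_{\mathbf k}$. Theorem 2.5 and Hölder's inequality with exponents $1/(1-p),\,2/p,\,2/p$ give
$$\|B'^{\circ d}\|_{S_p}^p\le\sum_{\mathbf k}\lambda_{\mathbf k}^p|x_{\mathbf k}|^p|y_{\mathbf k}|^p\le S^{d(1-p)}\big(n(TS)^d\big)^p.$$

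Let $D=|\mathcal C|-1$. By Lagrange interpolation, the indicator matrix $Z$ of any one value in $B'$ is a fixed linear combination of $B'^{\circ0},\dots,B'^{\circ D}$. Lemma 3.1 and the AM–GM inequality give
$$\operatorname{rank}Z\le\|Z\|_{S_p}^p\lesssim T^{Dp}n^p.$$
Since $B'$ is a linear combination of these indicators, $\operatorname{rank}B\lesssim n/T+T^{Dp}n^p$. Take $T=n^c$ with $c=(1-p)/(1+Dp)$. $\square$

## Appendix D: Math Proof of Quantization Preserving the Power Law

**Proof of Lemma 4.1.** Define $\kappa_j=N(\kappa/N)^{\theta^{-j}}$ and $a_j=\kappa_{j-1}^{-\beta}$. Then
$$\kappa=\kappa_0\ge\dots\ge\kappa_q,\qquad\kappa_q\le1,\qquad\kappa_{j-1}^\alpha=N\kappa_j^{\alpha-1}.$$
If $\kappa=N^{1-\theta^q}$, then $\kappa_q=1$ and $a_q=N^{-1/2}$.

For each power of two $k\le\kappa$, choose $j=j_k$ with $\kappa_j\le k\le\kappa_{j-1}$. Put $\varphi_k=(\kappa_j/k)^{(\alpha-1)/2}$. Summing $q$ geometric series gives
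$$\sum_k\varphi_k\le S:=\frac{q}{1-2^{-(\alpha-1)/2}}.$$
In units of $a_j$, the target singular value is
$$w:=k^{-\beta}/a_j=\varphi_k\sqrt{N/k}\ge1.$$

Put $\psi=\eta\varphi_k/S$ and write $s=t+e$. Move $(z,h,t,e)$ from $(1,1,1,0)$ to
$$\big(L,\ k,\ \lceil\psi n/k\rceil,\ \lfloor\psi(m-n)/k\rfloor\big),$$
at each step doubling $h$ or adding $1$ to another coordinate. Each step multiplies $z\sqrt{hst}$ by at most $2$.

At the endpoint, $s\ge\max\{1,\psi m/k-1\}\ge\psi m/(2k)$, so
$$z\sqrt{hst}\ge\psi\sqrt{N/(2k)}\ge\eta w/(2S).$$
Stop the first time that $z\sqrt{hst}\ge\eta w/(2S)$. Its value is then at most $\max\{1,\eta w/S\}\le w$. This proves the bounds on $\rho_k$, with $c=1/(2S)$.

Finally, $k(t-1)\le\psi n$ and $ke\le\psi(m-n)$. Summing over $k$ gives the remaining bounds. $\square$

**Proof of Theorem 4.2.**

*Step 1: binary Hadamard blocks.* The matrix $H_h^+=(H_h+J)/2$ has entries in $\{0,1\}$. For $h\ge2$, the space $\operatorname{span}(e_1,\mathbf 1)$ is invariant under $H_h+J$, with characteristic polynomial $\lambda^2-h\lambda-2h$. One root exceeds $h$, and the other is at most $-1$. On the orthogonal complement the eigenvalues are $\pm\sqrt h$.

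So all singular values of $H_h^+$ are at least $1/2$, and at least half of them are at least $\sqrt h/2$. This also holds for $h=1$.

*Step 2: the construction.* Apply Lemma 4.1 with $\kappa=r$ and $\eta=1/16$, and put $\tau=a_1=r^{-\beta}$. For each power of two $k\le r/32$, let $E_k$ consist of the first $4t_k$ columns of $I_{4s_k}$. Define
$$X_k=a_{j_k}z_k\,I_{k/h_k}\otimes H_{h_k}^+\otimes J_{4s_k\times4t_k},\qquad Y_k=\begin{pmatrix}X_k&\tau I_k\otimes E_k\\ \tau I_k\otimes E_k&X_k\end{pmatrix}.$$
The matrix $\bigoplus_kY_k$ has size $m'\times n'$, where
$$n'=8\sum_kkt_k\le r/2+n/2\le n,\qquad m'-n'=8\sum_kk(s_k-t_k)\le m-n.$$
Let $B$ be $\big(\bigoplus_kY_k\big)\oplus\tau I_{n-n'}$, padded with zero rows. Every nonzero entry has the form $a_jz$ with $1\le z\le L$. This proves the claims about the format.

*Step 3: lower bounds.* By Step 1, $X_k$ has exactly $k$ nonzero singular values. All of them are at least $2\tau$, and at least half are at least $2\rho_k$.

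Write $Y_k=I_2\otimes X_k+\tau\Pi$, where $\Pi$ is an isometry. The row space of $I_2\otimes X_k$ is $\mathcal V=\mathbb R^{2k}\otimes\mathbf 1_{4t_k}$. On $\mathcal V^\perp$ we have $Y_k=\tau\Pi$. The image $\Pi\mathcal V^\perp$ is orthogonal to $\Pi\mathcal V$ and to $\mathbb R^{2k}\otimes\mathbf 1_{4s_k}$, hence to $Y_k\mathcal V$.

The singular values of $Y_k$ are therefore copies of $\tau$, together with $2k$ numbers within $\tau$ of the nonzero singular values of $I_2\otimes X_k$. All of them are at least $\tau$. At least $k$ of them are at least $2\rho_k-\tau\ge\rho_k$.

For $i\le r/64$, take a power of two $k\in[i,2i)$ to get $\sigma_i(B)\ge\rho_k\gtrsim i^{-\beta}$. For $r/64<i\le n$, we have $\sigma_i(B)\ge\tau\gtrsim\min\{i,r\}^{-\beta}$.

*Step 4: upper bounds.* Let $B_0$ be the part of $B$ formed by the blocks $I_2\otimes X_k$, so that $\|B-B_0\|_2\le\tau$. Fix $i$. The blocks with $k\le i/8$ have total rank at most $i/2$.

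Since $\|X_k\|_F^2\le16k\rho_k^2\le16k^{1-\alpha}$, the other blocks have total squared Frobenius norm $\lesssim i^{1-\alpha}$. Their $\lceil i/2\rceil$-th singular value is thus $\lesssim i^{-\beta}$. Theorem 2.3 gives
$$\sigma_i(B)\lesssim i^{-\beta}+\tau\lesssim\min\{i,r\}^{-\beta}.\qquad\square$$

**Proof of Theorem 4.3.** We may assume $\varepsilon\le1/10$. It suffices to obtain errors $O(\varepsilon)$, with constants depending only on $\alpha$ and $K$. Call a quantity *bounded* if it is bounded in terms of $\alpha,q,K,\varepsilon$.

Write $\sigma_k=\sigma_k(A)$, and normalize so that $k^{-\beta}\le\sigma_k\le Kk^{-\beta}$. Then $\|A\|_F\asymp1$. Fix a bounded $R$ such that $R+1$ is a power of two and $\sum_{k>R}\sigma_k^2\le\varepsilon^2$. Let $U\Sigma V^T$ be the rank-$R$ truncated singular value decomposition of $A$.

The $\sigma_i$ with $i>n/2$ lie in $[n^{-\beta},2^\beta Kn^{-\beta}]$. By the pigeonhole principle, there is $\tau$ in this interval such that
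$$\tau\le\sigma_i\le(1+\varepsilon)\tau\quad\text{for at least }\xi n\text{ indices }i>n/2,\tag{9}$$
where $\xi=\xi(\alpha,K,\varepsilon)\in(0,1/2]$. Fix $0<\delta\le1/4$ with $K(4\delta)^\beta\le\varepsilon$. Below, $T$ is a sufficiently large bounded integer, chosen after all the other constants.

*Step 1: simplifying the leading singular vectors.* For $k\le R$, we have $U_{ik}^2\le\sum_jA_{ij}^2/\sigma_k^2$. By Cauchy–Schwarz and (3), $n\sum_iU_{ik}^4$ is bounded. Truncating and rounding the entries of $\sqrt n\,U$ therefore gives a matrix $U_1$ with $\|U-U_1\|_F\le\varepsilon$ and with rows in $\Gamma/\sqrt n$. Here $\Gamma\subset\mathbb R^R$ is a finite set independent of $A$ and $n$.

Choose a bounded integer $\ell\ge2R/\xi$ with $|\Gamma|\max_{\gamma\in\Gamma}|\gamma|^2\le\varepsilon^2\ell$, and put $t=\lfloor n/\ell\rfloor$. Group equal rows of $U_1$ into sets of size $t$. For large $n$ there are at most $\ell$ groups.

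At most $|\Gamma|t$ rows are left over. Setting them to zero changes $U_1$ by at most $\varepsilon$ in Frobenius norm. So there are a permutation matrix $\Pi$ and $U^\circ\in\mathbb R^{\ell\times R}$ with
$$\left\|U-\Pi\begin{pmatrix}U^\circ\otimes\mathbf 1_t/\sqrt t\\0\end{pmatrix}\right\|_F\le2\varepsilon.$$

The singular values of $U^\circ$ lie within $2\varepsilon$ of $1$. Thus $U^\circ$ is within $2\varepsilon$, in spectral norm, of the first $R$ columns of an orthogonal $\ell\times\ell$ matrix. Round that matrix to multiples of $1/T$ to obtain $O^\circ$, and put
$$O_1=\Pi\big((O^\circ\otimes I_t)\oplus I_{n-\ell t}\big),\qquad F=\begin{pmatrix}I_R\otimes\mathbf 1_t/\sqrt t\\0\end{pmatrix}\in\mathbb R^{n\times R}.$$
For $T\ge\ell/\varepsilon$, the singular values of $O_1$ lie within $\varepsilon$ of $1$, and $\|O_1F-U\|_2\le5\varepsilon$. Also $TO_1$ is an integer matrix with bounded absolute row sums. Construct $O_2$ from $V$ in the same way.

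*Step 2: reproducing the first $\delta r$ singular values.* Apply Lemma 4.1 with $m=n$, $L=1$, $\kappa=n^{2(1-\theta^q)}$ and $\eta=\xi/2$. Then $s_k=t_k$ and $a_q=1/n$. Let $r'+1$ be the least power of two exceeding $\delta r$. For large $n$, we have $R<r'\le2\delta r$. Define
$$G_0=D_0\otimes J_{t\times t},\qquad G_k=a_{j_k}\big(D_k(I_{k/h_k}\otimes H_{h_k})\big)\otimes J_{t_k\times t_k},$$
where $k$ runs over the powers of two from $R+1$ to $(r'+1)/2$. The matrices $D_0$ and $D_k$ are diagonal:

- $D_0$ holds the numbers $\sigma_i/t$ for $i\le R$, rounded to multiples of $a_q/T$.
- $D_k$ holds the numbers $\sigma_i/\rho_k$ for $k\le i<2k$, rounded to multiples of $1/T$.

The numbers $n\sigma_i/t$ and $\sigma_i/\rho_k$ that occur here are bounded, and so are their reciprocals. Hence $G=G_0\oplus\bigoplus_kG_k$ is a combination of bounded integer matrices with scales $a_j/T$. For large $T$, its nonzero singular values match $\sigma_1,\dots,\sigma_{r'}$ within factors $1\pm\varepsilon$.

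The order of $G$ is $r'+w\le n$, where
$$w=R(t-1)+\sum_kk(t_k-1)\le\xi n.$$
For part 1, put $B'=G\oplus0$.

*Step 3: completing the spectrum.* For part 2, note that the row space and the column space of $G$ coincide. Thus $G+\tau I$ has $w$ singular values equal to $\tau$. Its other $r'$ singular values differ from the nonzero ones of $G$ by at most
$$\tau\le K(4\delta)^\beta\sigma_{r'}\le\varepsilon\sigma_{r'}.$$

Match the $w$ copies of $\tau$ with $w$ of the indices in (9), all of which exceed $r'$. The $n-r'-w$ unmatched indices $i$ exceed $\delta n$, so $\sigma_i/\tau$ and its reciprocal are bounded. Round these $\sigma_i$ to multiples of $\tau/T$, and place them in a diagonal matrix $D$. Put $B'=(G+\tau I)\oplus D$. This uses one further scale, $\tau/T$.

*Step 4: restoring the leading singular vectors.* In both cases, put $B=O_1B'O_2^T$. Step 1 shows that $B$ has the required format with bounded $L$, after the scales are divided by $T^2$. Sorting preserves a multiplicative matching of two lists, so Theorem 2.3 gives $\sigma_k(B)=(1+O(\varepsilon))\sigma_k$ in the stated range.

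Finally, $G_0\oplus0=F(tD_0)F^T$ and $\|tD_0-\Sigma\|_F=O(\varepsilon)$. The rest of $B'$ has Frobenius norm $O(\varepsilon+\tau\sqrt n)$. This is $O(\varepsilon)$ for large $n$, because $\beta>1/2$. Since $O_1F$ and $O_2F$ are within $5\varepsilon$ of $U$ and $V$ in spectral norm, $\|B-U\Sigma V^T\|_F=O(\varepsilon)$. Hence $\|A-B\|_F=O(\varepsilon)$. $\square$

**Proof of Corollary 5.1.** Take $m=n$. By Theorems 3.3 and 4.2, $q+1$ values realize $\alpha$ exactly when $2(1-\theta^q)\ge1$. This rearranges to part 1.

In part 2, necessity follows from Theorem 3.4. Sufficiency follows from Theorem 4.2 with $q=L=1$, after rescaling the single nonzero value.

In part 3, necessity follows from Theorem 3.3. For sufficiency, apply Theorem 4.2 with $r=\lfloor\min\{n,(L_nn)^{2/\alpha}\}\rfloor$. This is at least a constant multiple of $n$, so the resulting profile is a power law to depth $n$. $\square$
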